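# Trading Between Two Dimensions: How Much Chain-of-Thought Unfaithfulness Can Off-Path Reasoning Hide?

Claude

*Autonomous unpublished manuscript*

## Abstract

Chain-of-thought (CoT) reasoning can be scored by how much its steps depend on material outside their semantic support, and by how much of it never reaches the answer. We show that the second defect can conceal the first, and we determine the exchange rate. Fix a reasoning graph, a distribution for the answer-reaching steps, and a number of permitted drafts of each step. We give a formula for the least unfaithful dependence of any model that meets these constraints. For a fixed graph, its error is logarithmic in the step length and independent of the draft budgets, and this order of error cannot be improved. The formula is attained by committing to drafts one layer at a time, while the matching lower bound allows arbitrary adaptive search. For long steps we obtain the exact frontier and a sharp threshold for perfect faithfulness. The budgets that suffice can form a nonconvex set, and evaluating the frontier is NP-hard. One consequence is that training on pruned traces can turn an almost perfectly faithful teacher into an arbitrarily unfaithful student.

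## 1 Introduction

Liu, Zhang and Lei [1] attach a semantic reasoning graph to each CoT and measure two properties on it. Unfaithful dependence, $D_1$, is the information that steps draw from outside their semantic parents. Inefficiency is the share of dependence spent on steps with no path to the answer. The two are presented as orthogonal, and efficiency is improved by deleting off-path steps and fine-tuning on the remainder.

Deletion, however, changes the dependence among the surviving steps. Suppose that a solution needs two lemmas, neither supporting the other, whose arbitrary choices must agree on $k$ random bits. A model that writes each lemma once incurs $k$ bits of unfaithful dependence. A model that writes about $2^{k/2}$ independent versions of each, and then cites a matching pair, incurs none. After pruning, the two models look the same.

This suggests a question about the two scores together: *given what a model's reasoning looks like after pruning, how faithful can it have been, as a function of how much was pruned?* Independent lemmas fall under classical covering results. On a general graph, the model also chooses which drafts to extend. It can maintain a beam, backtrack, or develop one branch in response to another, and a lower bound must cover all such strategies.

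We make three contributions:

- We determine the trade-off for every graph, every target distribution and every vector of budgets, up to an additive error of optimal order in the step length.
- We prove a converse for adaptive search. Up to this error, no strategy outperforms one that drafts a layer of steps, commits, and never returns.
- We derive the exact threshold for perfect faithfulness with long steps. We show that its budget region need not be convex and that the frontier contains minimum feedback arc set as a special case.

**Table 1.** Results on selecting a dependent tuple from separately generated candidates.

| Work | Dependency graph | Adaptive choice of parents | Converse | Full KL–budget frontier |
|---|:-:|:-:|:-:|:-:|
| Rejection sampling [2] | | | ✓ | |
| Sharp mutual covering [4] | | | ✓ | |
| Recursive mutual covering [5] | ✓ | | | |
| **This paper** | ✓ | ✓ | ✓ | ✓ |

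## 2 Related Work

The scores and the pruning procedure come from [1], whose guarantees treat each dimension separately. Wolf, Wies and Shashua [6] study when reflection reduces the number of attempts needed for a correct answer. We instead prescribe the entire law of the surviving reasoning.

The closest mathematics concerns selection from random lists (Table 1). Block and Polyanskiy [2] treat one list. The mutual covering lemma [3] treats two, and explains the exponent $k/2$ above. Liu, Yassaee and Verdú [4] give sharp one-shot bounds, a multivariate extension, and an application to simulating joint distributions. Romero and Varanasi [5] allow a partial order. They give a polyhedral sufficient condition in terms of the function $d$ used below, for codebooks generated in advance. Our model instead divides a total budget adaptively among possible parents.

Our one-layer estimate is the Jensen argument of one-shot coding theory [7]. The converse borrows weighted counting from [4] and induction on free coordinates from Kim and Vu [8]. Counting a structure when its last piece appears, and bounding extensions uniformly over their base, are also used for the subgraph query problem [9, 10]. What is new is the layering formula and the proof that it governs adaptive search on every graph.

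## 3 A Framework for Reasoning with Drafts

### 3.1 Notation and Drafting Models

**Notation.** We fix the problem statement and suppress it. Logarithms are natural, and $\mathsf H$ denotes entropy. Let $H$ be a directed acyclic graph on a set $V$ of $n\ge2$ vertices, with parent sets $\sigma(v)$ and a unique sink $Y$, the answer. Its *width* $w$ is the largest size of a set in which no vertex is an ancestor of another.

A set is *closed* if it contains the parents of its members. For closed $S$, let $\partial S$ consist of the members with no child in $S$. Then $|\partial S|\le w$, and $S\setminus U$ is closed for every $U\subseteq\partial S$.

Steps take values in a set $\mathcal X$ of size $m\ge2$, so $\log m$ is proportional to the permitted number of tokens per step. The target is a law $P$ on $\mathcal X^V$. We write $X\sim P$ and let $P_v$ be the conditional law of $X_v$ given $X_{\sigma(v)}$.

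**Definition 1 (Drafting model).** Fix integer budgets $N_v\ge1$, with $N_Y=1$. A model generates a trace $\tau=(C_1,A_1,\dots,C_T,A_T)$. The *header* $C_t$ names a vertex $v_t$ and cites one earlier draft of each parent of $v_t$. It may also contain auxiliary text. The *content* $A_t\in\mathcal X$ is then drawn from a law $p_t$. Both $C_t$ and $p_t$ may depend on everything written before them. Each vertex $v$ is drafted at most $N_v$ times, and the trace ends with the draft of $Y$.

The model also has support-only predictors $Q_v$. Writing $s_t$ for the cited contents, its unfaithful dependence is
$$
D_1^\tau=\sum_{t\le T}D_{\rm KL}\big(p_t\,\|\,Q_{v_t}(\cdot\mid s_t)\big).
$$
It is *perfectly faithful* if $D_1^\tau=0$ almost surely.

By the chain rule, this sum has the same expectation as the token-level sum in [1]. As in that work, the predictor is given the support without charge. Our lower bounds hold for every $Q$. Our upper bounds also hold when $Q_v$ is the model's own conditional law given the support, pooled over drafts of $v$, because that choice minimizes $\mathbb E D_1^\tau$.

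**Definition 2 (Pruning and the frontier).** A *copy* of a closed set $S$ consists of one draft $c_v$ for each $v\in S$, such that $c_v$ cites $c_u$ whenever $u\in\sigma(v)$. If the answer-reaching drafts form a copy of $V$, the *pruned output* is its vector of contents. Otherwise it is a failure symbol. Define
$$
K(P,N)=\inf\{\mathbb E D_1^\tau:\ \text{the budgets are }N\text{ and the pruned output has law }P\}.
$$

### 3.2 Layerings

For closed $S$ and $P(x_S)>0$, put
$$
d_x(S)=\log\frac{P(x_S)}{\prod_{v\in S}P_v(x_v\mid x_{\sigma(v)})},\qquad
g_x(S)=d_x(S)-\sum_{v\in S}\log N_v,
$$
and let $d(S)=\mathbb E\,d_X(S)$. Then $d(V)=D_1(P)$ is the population-level unfaithful dependence of [1]. The contribution of the answer is $D_{1,Y}=d(V)-d(V\setminus\{Y\})$.

**Definition 3 (Layering cost).** A *layering* of a closed set $S$ is an ordered partition $(L_1,L_2,\dots)$ in which every parent lies in an earlier layer than its child. Write $B_\ell=L_1\cup\dots\cup L_\ell$. For a function $f$ on closed sets, define
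$$
\Phi(f;S)=\min_{\text{layerings of }S}\ \sum_\ell\ \max_{U\subseteq L_\ell}\big[f(B_{\ell-1}\cup U)-f(B_{\ell-1})\big].
$$
The set $U$ may be empty. We put $\Phi(f;\varnothing)=0$ and $\Phi(f)=\Phi(f;V)$.

For $f=g_x$, the steps in a layer pool their budgets. The layer pays for the subset whose new dependence most exceeds its pooled budget. Unused budget does not pass to later layers.

## 4 How Much Unfaithfulness Can Drafting Remove?

**The frontier.** Theorems 1 and 2 in Appendix A show that, for all $H$, $P$ and $N$,
$$
\boxed{\ -2n-n(w-1)\log(14n^2\log m)\ \le\ K(P,N)-\mathbb E\,\Phi(g_X)\ \le\ n\log(4w).\ }\tag{1}
$$
For a fixed graph, the main term can have order $\log m$, whereas the error has order at most $\log\log m$. For a chain, the error is at most two nats per step. Proposition 2 gives a four-vertex graph on which an error of order $\log\log m$ occurs.

**Long steps.** Let each step consist of $k$ independent coordinates, so that the target is $P^{\otimes k}$. Take $N_v=\lceil e^{k\rho_v}\rceil$, where $\rho_v\ge0$ and $\rho_Y=0$, and write $\rho(S)=\sum_{v\in S}\rho_v$. Theorem 3 gives
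$$
\lim_{k\to\infty}\frac1kK(P^{\otimes k},N)=\kappa(\rho):=\Phi(d-\rho).
$$

**Perfect faithfulness.** Suppose that $D_{1,Y}=0$ and that all other vertices have a common rate $\rho_v=r$. The critical rate is
$$
r^*=\max_{\substack{S\text{ closed}\\ S\ne\varnothing,\,V}}\ \min_{\varnothing\ne U\subseteq\partial S}\frac{d(S)-d(S\setminus U)}{|U|}.\tag{2}
$$
Above $r^*$, a perfectly faithful model can prune to within $o(1)$ of the target in total variation. Below $r^*$, every perfectly faithful model is at distance $1-o(1)$.

## 5 What Does the Frontier Reveal About Reasoning?

**Sequential and parallel reasoning.** A chain has only one layering. If $D_{1,v}$ denotes the unfaithful dependence of step $v$ under $P$, then
$$
\kappa(\rho)=\sum_v(D_{1,v}-\rho_v)_+ .
$$
Thus the worst single step sets the threshold. For two parallel lemmas, (2) gives $r^*=I(X_1;X_2)/2$.

**Crossing dependence.** Consider branches $a_1\to b_1$ and $a_2\to b_2$, followed by an answer determined by $b_1,b_2$. Let $b_1$ share one random bit with $a_2$, and let $b_2$ share another with $a_1$. List rates in bits, in the order $(a_1,b_1,a_2,b_2)$.

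The rates $(0,0,1,1)$ give $\kappa=0$ by writing the steps in that order. By symmetry, so do $(1,1,0,0)$. Their midpoint satisfies $d(S)\le\rho(S)$ for every closed $S$. Nevertheless it has $\kappa>0$, because (2) gives $r^*=1$ bit. The region $\{\kappa=0\}$ is therefore not convex, and no system of linear covering inequalities describes it. Proposition 1 extends this example to minimum feedback arc set.

**Training on pruned traces.** Suppose all answers are correct, so that efficiency-aware fine-tuning [1] only prunes. If $D_{1,Y}=0$ and $r>r^*$, Theorem 3 provides teachers with $\mathbb E D_1^\tau\to0$ whose pruned law is exactly $P^{\otimes k}$. A student that fits this law writes each step once. Since $\kappa(0)=D_1(P)$, its unfaithful dependence is at least $kD_1(P)-O(\sqrt k)$.

**The answer step.** The last layer is always $\{Y\}$. Hence $\kappa(\rho)\ge D_{1,Y}$, with equality when the other budgets are large. Answer-level dependence is exactly the part that drafting cannot hide.

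## 6 Conclusion and Discussion

Off-path reasoning lets a model move dependence out of the generation of steps and into the choice of which steps to cite. Equation (1) determines how much can be moved. It suggests reporting faithfulness for the pruned distribution as well as for the original traces.

Our results assume a fixed pruned graph, supports chosen before contents, and predictors that see a draft's vertex and support but not its position. They place no limit on computation, and they do not show that existing LLMs use these strategies.

We also measure off-path reasoning by counting drafts, whereas [1] weights each step by its dependence. The lower bound transfers under a further assumption. If each non-root draft carries at least $c>0$ nats and total off-path dependence is at most $D$, it applies with $N_v=1+\lfloor D/c\rfloor$ at non-root reasoning vertices and any valid budgets at the roots. We do not determine the weighted frontier without such an assumption.

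## A Proofs

### A.1 Formal Statement and Proof for Layered Drafting

**Theorem 1.** $K(P,N)\le\mathbb E\,\Phi(g_X)+n\log(4w)$.

We first treat one layer.

**Lemma 1 (Planting).** Let $(q_v)_{v\in L}$ be laws on $\mathcal X$, and let $\pi\ll\prod_vq_v$. Let $\nu$ be the law of independent lists, where list $v$ has $N_v$ independent entries from $q_v$. Independently draw $X\sim\pi$ and independent uniform indices $J_v\in[N_v]$. Overwrite entry $J_v$ of list $v$ with $X_v$. The resulting law $\mu$ satisfies
$$
D_{\rm KL}(\mu\|\nu)\le\mathbb E\log\sum_{U\subseteq L}\frac{\pi(X_U)}{\prod_{v\in U}N_vq_v(X_v)}.
$$

*Proof.* For an index tuple $j$, let $a_j=(a_{v,j_v})_{v\in L}$. The likelihood ratio is
$$
\frac{\mu(a)}{\nu(a)}=\sum_j\frac{\pi(a_j)}{\prod_{v\in L}N_vq_v(a_{v,j_v})}.
$$
Condition on $(X,J)$ and group the terms by $U=\{v:j_v=J_v\}$. A group has at most $\prod_{v\notin U}N_v$ terms. Each has conditional mean $\pi(X_U)/\big(\prod_{v\in L}N_v\prod_{v\in U}q_v(X_v)\big)$. Jensen's inequality gives the claim. ∎

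*Proof of Theorem 1.* Draw $X\sim P$ and let $\Lambda=\Lambda(X)$ be a layering that attains $\Phi(g_X)$. Draw independent uniform indices $J_v\in[N_v]$. Process the layers in order, using a fixed order within each. For each $v$, write $N_v$ drafts, all citing draft $J_u$ of each parent $u$. Draft $J_v$ has content $X_v$. The others are independent samples from $P_v(\cdot\mid X_{\sigma(v)})$.

Take the autoregressive factorization of this law on traces as the model, and set $Q_v=P_v$. The pruned output is exactly $X$.

Let $\mathcal G_\ell$ consist of $\Lambda$, the drafts in earlier layers, and the indices $J_u$ for $u\in B_{\ell-1}$. It determines $X_{B_{\ell-1}}$ and the headers in layer $\ell$. By convexity, additionally conditioning $p_t$ on $\mathcal G_\ell$ can only increase the expected divergence of a draft in that layer. By the chain rule, the increased terms sum in expectation to the divergence in Lemma 1, with
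$$
q_v=P_v(\cdot\mid X_{\sigma(v)}),\qquad \pi=\operatorname{Law}(X_{L_\ell}\mid X_{B_{\ell-1}},\Lambda).
$$
Here we used that $\mathcal G_\ell$ depends on $X$ only through $(X_{B_{\ell-1}},\Lambda)$.

Let $\beta(S)$ be $\Pr(\Lambda=\lambda\mid X_S)$ evaluated at $\lambda=\Lambda$. Lemma 1 and Bayes' rule give
$$
\mathbb E D_1^\tau\le\mathbb E\sum_\ell\log\sum_{U\subseteq L_\ell}e^{g_X(B_{\ell-1}\cup U)-g_X(B_{\ell-1})}\frac{\beta(B_{\ell-1}\cup U)}{\beta(B_{\ell-1})}.\tag{3}
$$
Bounding each exponential by its maximum over $U$ yields
$$
\mathbb E D_1^\tau\le\mathbb E\,\Phi(g_X)+\mathbb E\sum_\ell\log\frac{\beta(B_\ell)}{\beta(B_{\ell-1})}+\mathbb E\sum_\ell\log\sum_{U\subseteq L_\ell}\frac{\beta(B_{\ell-1}\cup U)}{\beta(B_\ell)}.
$$
The second term telescopes to $\mathsf H(\Lambda)$. For $S'\subseteq S$,
$$
\mathbb E\Big[\frac{\beta(S')}{\beta(S)}\,\Big|\,\Lambda=\lambda\Big]\le\sum_{x_S}\frac{P(x_S)\Pr(\lambda\mid x_{S'})}{\Pr(\lambda)}=1.
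$$
By Jensen's inequality given $\Lambda$, the third term is therefore at most $n\log2$.

Finally, encode a layering by listing its vertices and marking the end of each layer. Each next vertex has no unlisted ancestor, so it has at most $w$ possibilities. Hence $\mathsf H(\Lambda)\le n\log(2w)$. ∎

### A.2 Formal Statement and Proof for Adaptive Search

**Theorem 2.** $K(P,N)\ge\mathbb E\,\Phi(g_X)-2n-n(w-1)\log(14n^2\log m)$.

Fix a model with trace law $\mathbb P$. Let $\mathbb Q$ use the same rule for headers but draw every content from $Q_{v_t}(\cdot\mid s_t)$. On histories of zero $\mathbb P$-probability, extend the header rule in any legal way. The chain rule gives
$$
D_{\rm KL}(\mathbb P\|\mathbb Q)=\mathbb E_{\mathbb P}D_1^\tau.\tag{4}
$$
We will show that copies with large layering cost are rare under $\mathbb Q$. Put $R_v=\max(Q_v,1/m)$ and
$$
\omega_x(S)=\frac{P(x_S)}{\prod_{v\in S}N_vR_v(x_v\mid x_{\sigma(v)})},\qquad \tilde g_x=\log\omega_x .
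$$
A copy of $S$ with contents $x_S$ has *value* $\exp\Phi(\tilde g_x;S)$ if $P(x_S)>0$, and value zero otherwise. The empty copy has value one. A layer $L$ costs at most $|L|\log m$, so every value is at most $m^n$.

**Lemma 2 (Removing a layer).** Let $S\neq\varnothing$ be closed.

1. If $f(S\setminus U)\ge f(S)$ for some nonempty $U\subseteq\partial S$, then $\Phi(f;S)\le\Phi(f;S\setminus L)$ for some nonempty $L\subseteq\partial S$.
2. Otherwise, $\Phi(f;S)\le\Phi(f;S\setminus L)+f(S)-f(S\setminus L)$ for every nonempty $L\subseteq\partial S$.

*Proof.* Appending $L$ to a layering of $S\setminus L$ costs $\max_{U\subseteq L}f(S\setminus U)-f(S\setminus L)$. In the first case, choose a nonempty $L$ maximizing $f(S\setminus L)$, which makes this cost zero. In the second case, the maximum is attained at $U=\varnothing$. ∎

**Weighted counts.** For $W\subseteq\partial S$ and $v\in W$, define
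$$
\theta_{S,W}(x)=\frac{\omega_x(S)}{\max_{U\subseteq W}\omega_x(S\setminus U)},\qquad
\psi_{S,W,v}(x)=\frac{\omega_x(S)}{\max_{v\in U\subseteq W}\omega_x(S\setminus U)}.
$$
A zero denominator forces a zero numerator, and we set $0/0=0$. Write $S-v$ for $S\setminus\{v\}$, and $x^{v\to a}$ for $x$ with coordinate $v$ replaced by $a$. Then
$$
\theta_{S,W}\le\min(\theta_{S,W-v},\,\psi_{S,W,v}),\tag{5}
$$
$$
\sum_aQ_v(a\mid x_{\sigma(v)})\,\psi_{S,W,v}(x^{v\to a})\le\frac{\theta_{S-v,W-v}(x)}{N_v}.\tag{6}
$$
Inequality (5) follows by restricting the maximum in the denominator. For (6), the denominator of $\psi_{S,W,v}$ equals that of $\theta_{S-v,W-v}$ and does not involve $a$. The averaged numerator is at most $\omega_x(S-v)/N_v$, because $Q_v\le R_v$ and $v$ has no child in $S$.

Let $\overline W$ be the smallest closed set containing $W$. For $z\in\mathcal X^V$ and a copy $c$, let $z[c]$ be $z$ overwritten by the contents of $c$. Define
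$$
Z_t(S,W,z)=\sum_c\theta_{S,W}(z[c]),
$$
where $c$ ranges over copies of $\overline W$ among the first $t$ drafts.

Call a copy *new* at time $t$ if it uses only the first $t$ drafts and includes draft $t$. Nothing has yet cited that draft, so a new copy of $\overline W$ requires $v_t\in W$. Let $\Psi_t(S,W,z)$ be the sum of $\psi_{S,W,v_t}(z[c])$ over these new copies.

Set $\gamma=7n\log m$. Let $T^*$ be the first time at which some $Z_t(S,W,z)$ exceeds $\gamma^{|W|}$, or $\infty$ if there is none. Put $T'=\min(T,T^*)$. Write $\mathbb E_t$ for expectation under $\mathbb Q$ given the history through $C_t$.

**Lemma 3 (Uniform control of extensions).** On the event $t\le T'$,
$$
\mathbb E_t\Psi_t(S,W,z)\le\gamma^{|W|-1}\frac{\mathbf 1\{v_t\in W\}}{N_{v_t}}.\tag{7}
$$
Moreover, $\mathbb Q(T^*<\infty)\le m^{-n}$.

*Proof.* Counts with $W=\varnothing$ never exceed one, and all other counts start at zero. Fix $(S,W,z)$ with $W\ne\varnothing$, and suppose $v=v_t\in W$.

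Follow the citations from draft $t$. If they do not form a copy $c_0$ of the proper ancestors of $v$, there are no new copies. Otherwise, new copies of $\overline W$ correspond one-to-one to existing copies $c'$ of $\overline{W-v}$ that agree with $c_0$ on their common vertices. This family is known before $A_t$ is drawn. For corresponding $c$ and $c'$,
$$
z[c]=\big(z[c_0]^{v\to A_t}\big)[c'],
$$
and the coordinates in $\sigma(v)$ equal $s_t$.

Write $\Delta_t=Z_t(S,W,z)-Z_{t-1}(S,W,z)$. Summing (5) and (6) over $c'$ gives
$$
\Delta_t\le Z_{t-1}\big(S,W-v,z[c_0]^{v\to A_t}\big),\qquad \Delta_t\le\Psi_t,\qquad
\mathbb E_t\Psi_t\le\frac{Z_{t-1}(S-v,W-v,z[c_0])}{N_v}.
$$
For $t\le T'$, both counts on the right are at most $\gamma^{|W|-1}$. This proves (7).

It also shows that $\eta_t=\Delta_t/\gamma^{|W|-1}$ lies in $[0,1]$ and has conditional mean at most $\mu_t=\mathbf 1\{v_t\in W\}/N_{v_t}$. Since $e^y\le1+2y$ on $[0,1]$, the process $\exp\sum_{i\le\min(t,T')}(\eta_i-2\mu_i)$ is a supermartingale. The budgets imply $\sum_t\mu_t\le w$. By Markov's inequality,
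$$
\mathbb Q\big(Z_{T'}(S,W,z)>\gamma^{|W|}\big)\le e^{2w-\gamma}.
$$
There are at most $(3m)^n$ triples $(S,W,z)$. Since $5\log m\ge2+\log3$, the union bound is at most $m^{-n}$. ∎

**Lemma 4 (The most valuable copy).** Let $F$ be the largest value of any copy in the trace. Then
$$
\mathbb E_{\mathbb Q}F\le\Gamma:=\big[3(14n^2\log m)^{w-1}\big]^n .
$$

*Proof.* Let $F_j(t)$ be the largest value of a copy with at most $j$ vertices among the first $t$ drafts. Put $F_j=F_j(T')$, so that $F_0=1$.

Consider a copy of $S$, with $|S|=j$ and contents $x_S$, that has positive value and is new at time $t\le T'$. Then $v=v_t\in\partial S$. Apply Lemma 2 to $\tilde g_x$. In the first case, the value is at most $F_{j-1}$. In the second, choose $L$ to maximize $\omega_x(S\setminus L)$ subject to $v\in L\subseteq\partial S$. The restriction to $S\setminus L$ existed before time $t$, so the value is at most $F_{j-1}(t-1)\,\psi_{S,\partial S,v}(x)$.

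Since $\overline{\partial S}=S$, it follows for any fixed $z$ that
$$
F_j\le F_{j-1}+\sum_{\substack{S\text{ closed}\\|S|=j}}\ \sum_{t\le T'}F_{j-1}(t-1)\,\Psi_t(S,\partial S,z).
$$
Both $F_{j-1}(t-1)$ and the event $t\le T'$ are determined before draft $t$. Apply (7), then $F_{j-1}(t-1)\le F_{j-1}$, and then the budgets. Each inner sum has expectation at most $w\gamma^{w-1}\mathbb E_{\mathbb Q}F_{j-1}$.

By Dilworth's theorem, $V$ is a disjoint union of $w$ chains in the ancestor order. A closed set of size $j$ is determined by its initial segments in $w-1$ of them. There are thus at most $n^{w-1}$ such sets, and
$$
\mathbb E_{\mathbb Q}F_n\le\big(1+w(n\gamma)^{w-1}\big)^n .
$$
If $T^*=\infty$, then $F=F_n$. The remaining event contributes at most $m^n\cdot m^{-n}=1$. Using $w\le2^{w-1}$, the total is at most $[3(2n\gamma)^{w-1}]^n=\Gamma$. ∎

*Proof of Theorem 2.* Suppose the model prunes to $P$. Under $\mathbb P$, its pruned output $X$ satisfies $\Phi(\tilde g_X)\le\log F$. The variational inequality for KL divergence, together with (4) and Lemma 4, gives
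$$
\mathbb E\,\Phi(\tilde g_X)\le D_{\rm KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}F\le\mathbb E D_1^\tau+\log\Gamma .
$$
Next, $g_x(S)-\tilde g_x(S)=\sum_{v\in S}\log(R_v/P_v)$, with both kernels evaluated at $x$. Each vertex lies in exactly one layer, so
$$
\Phi(g_x)\le\Phi(\tilde g_x)+\varepsilon(x),\qquad\varepsilon(x):=\sum_v\big(\log(R_v/P_v)\big)_+ .\tag{8}
$$
Since $(\log y)_+\le y/e$ and $\sum_aR_v(a\mid s)\le2$, we have $\mathbb E\,\varepsilon(X)\le2n/e$. The theorem follows from $\log3+2/e<2$. ∎

### A.3 Formal Statement and Proof for Long Steps

**Theorem 3.** Fix $H$, $P$ and $\rho$, and let $N_v=\lceil e^{k\rho_v}\rceil$.

1. $K(P^{\otimes k},N)=k\kappa(\rho)+O(\sqrt k)$.
2. $\kappa(\rho)=0$ if and only if every nonempty closed $S$ has a nonempty $U\subseteq\partial S$ with $d(S)-d(S\setminus U)\le\rho(U)$.
3. Suppose $D_{1,Y}=0$ and $\rho_v=r$ for $v\ne Y$. Let $\delta_k$ be the infimum, over perfectly faithful models, of the total variation distance between the pruned law and $P^{\otimes k}$. If $r>r^*$, then $K(P^{\otimes k},N)\to0$ and $\delta_k\to0$. If $r<r^*$, then $\delta_k\to1$.

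*Proof.* **Part 1.** Up to bounded rounding, $g_X(S)$ is a sum of $k$ bounded independent variables with mean $d(S)-\rho(S)$. The map $\Phi$ is positively homogeneous and $2n$-Lipschitz in the maximum norm. Hence
$$
\mathbb E\,|\Phi(g_X)-k\kappa(\rho)|=O(\sqrt k).\tag{9}
$$
The errors in Theorems 1 and 2 are $O(\log k)$.

**Part 2.** If the condition holds, repeated use of the first case of Lemma 2 gives $\kappa(\rho)=0$.

For the converse, let $B$ be closed and let $U$ be disjoint from $B$, with all its parents in $B$. Then
$$
d(B\cup U)-d(B)=\sum_{v\in U}\mathsf H(X_v\mid X_{\sigma(v)})-\mathsf H(X_U\mid X_B).
$$
This is nonnegative and nondecreasing in $B$. In particular, $d$ is monotone and $\kappa(0)=d(V)$.

Now take a layering of cost zero and a nonempty closed $S$. Let $L_\ell$ be the last layer meeting $S$, and put $U=S\cap L_\ell$. Then $U\subseteq\partial S$ and $S\setminus U\subseteq B_{\ell-1}$, so
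$$
d(S)-d(S\setminus U)\le d(B_{\ell-1}\cup U)-d(B_{\ell-1})\le\rho(U).
$$

**Part 3.** The only closed set containing $Y$ is $V$. Part 2 therefore shows that $\kappa=0$ exactly when $r\ge r^*$.

Suppose $r>r^*$. Run the construction of Theorem 1 with a fixed layering that has cost zero at rate $r^*$. Then $\beta\equiv1$ in (3). The final layer has actual divergence $kD_{1,Y}=0$, so its term can be omitted. In every other layer, each exponent with $U\ne\varnothing$ is at most a sum of $k$ bounded independent variables with mean at most $r^*-r<0$. Hoeffding's inequality gives $\mathbb E D_1^\tau\to0$. The associated law $\mathbb Q$ is perfectly faithful, so (4) and Pinsker's inequality give $\delta_k\to0$.

Suppose $r<r^*$, so that $\kappa>0$. For a perfectly faithful model we have $\mathbb P=\mathbb Q$. Let $\mathcal E$ be the set of $x$ in the support of $P^{\otimes k}$ with $\Phi(\tilde g_x)\ge k\kappa/2$. By (8), (9) and Markov's inequality, $P^{\otimes k}(\mathcal E)\to1$ uniformly in $Q$. By Lemma 4, the pruned output lies in $\mathcal E$ with probability at most $\Gamma e^{-k\kappa/2}$. This tends to zero because $\Gamma$ is polynomial in $k$. ∎

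### A.4 Formal Statements and Proofs for the Examples

**Proposition 1.** For every loopless directed graph $G=(I,E)$, there is an instance with $2|I|+1$ vertices and a polynomial-size description for which $\kappa/\log2$ is the least number of arcs whose deletion makes $G$ acyclic. Computing this number is NP-hard [11].

*Proof.* Create a branch $a_i\to b_i\to Y$ for each $i\in I$. For each arc $(i,j)$, write an independent fair bit in both $b_i$ and $a_j$. Let $b_i$ also repeat $a_i$, and let $Y$ list the contents of all the $b_i$. Then $d(S)/\log2$ counts the arcs $(i,j)$ with $b_i,a_j\in S$.

Set $\rho_{b_i}=0$ and $\rho_{a_i}=|E|\log2$. In any layer, a subset containing some $a_i$ contributes at most zero. A layering therefore pays $\log2$ for precisely those arcs $(i,j)$ for which $a_j$ lies in an earlier layer than $b_i$.

Along every unpaid arc $(i,j)$, the layer of $a_j$ is strictly later than that of $a_i$. The unpaid arcs are thus acyclic. Conversely, given an ordering of $I$, use singleton layers $a_i,b_i$ branch by branch. This pays for exactly the backward arcs. ∎

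**Proposition 2.** There is a four-vertex graph and a sequence of instances on it with $m\to\infty$ such that
$$
\mathbb E\,\Phi(g_X)-K(P,N)\ge(1-o(1))\log\log m .
$$

*Proof.* Use the edges $a\to b\to Y$ and $c\to Y$, with budget $h$ at $a$, $b$ and $c$. Let $\xi\in[h]$ and $\zeta\in[h^2]$ be independent and uniform. Put $X_a=\xi$ and $X_b=X_c=X_Y=(\xi,\zeta)$, so that we may take $m=h^3$.

On the support, $d_x(\{a,c\})=\log h$ and $d_x(\{a,b,c\})=3\log h$, while $d_x(\{a\})=d_x(\{a,b\})=0$. The layer before $Y$ is $\{b\}$, $\{c\}$ or $\{b,c\}$. Each costs at least $\log h$, so $\Phi(g_X)\ge\log h$.

Now write $h$ independent uniform drafts of $c$, at no cost. Choose $\xi$ uniformly among their most frequent first coordinates, and let $M$ be its multiplicity. Plant $\xi$ among $h$ drafts of $a$. By Lemma 1, with conditioning as in Theorem 1, this costs at most $\log2$.

Next choose uniformly one of the $M$ matching drafts of $c$, say with content $(\xi,\zeta)$. Plant that content among $h$ drafts of $b$, all citing the planted $a$. The answer cites the planted $b$ and the chosen $c$. By symmetry, and because the selection ignores second coordinates, the pruned law is $P$.

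Let $\pi$ be the empirical law of the $M$ second coordinates. By Lemma 1 and Jensen's inequality, the drafts of $b$ cost at most $\log(1+h\,\mathbb E\pi(\zeta))$. Moreover, $\mathbb E\pi(\zeta)\le\mathbb E[1/M]+h^{-2}$.

For large $h$, the maximum load of $h$ independent uniform balls in $h$ bins is at least $\log h/\log\log h$ with probability at least $1-1/h$ [12]. Therefore
$$
K(P,N)\le\log2+\log\Big(3+\frac{h\log\log h}{\log h}\Big)=\log h-(1-o(1))\log\log m .\qquad∎
$$
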